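# A SHORT PROOF OF THE SECOND-ORDER EXPANSION OF PREDICTIVE RELATIVE ENTROPY REGRET

Claude

*Autonomous unpublished manuscript*

Sweeting, Datta and Ghosh determined how the term of order $n^{-1}$ in the relative entropy regret of a Bayes mixture depends on the prior. We give an elementary proof of their theorem, for proper and improper priors in any dimension. The proof rests on the exchangeability of the true parameter and a draw from the posterior, together with integration by parts. It needs no Laplace or Edgeworth expansion and only two derivatives of the loglikelihood. The asymptotic predictive loss function and the associated minimax theorem are recovered as consequences.

**1. Introduction.** Under logarithmic loss, the predictive performances of smooth priors differ only at second order. Clarke and Barron [3] expanded the relative entropy between the density of $n$ observations and its mixture under a prior $\pi$ up to the constant term. That term cancels when one passes to the prediction of further observations, so the comparison of priors depends on the term of order $n^{-1}$. Sweeting, Datta and Ghosh [16] showed that the prior enters this term only through

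$$A(\theta,\pi)=i^{rs}\rho_r\rho_s+2D_s(i^{rs}\rho_r),$$

where $\rho=\log\pi$ and $(i^{rs})$ is the inverse of Fisher's information. This is their Theorem 5.1, the central result from which their predictive loss function and their minimax priors are computed.

The proof in [16] combines a higher-order Laplace approximation with Bayesian and frequentist Bartlett corrections, the bias of the maximum likelihood estimator and an expansion of the determinant of the observed information. Closely related formulas for a single future observation are due to Hartigan [9], Aslan [1] and Komaki [13], the last building on [12]. These too rest on higher-order expansions. Exact identities are available for normal location models [2, 7], and Takanashi and McAlinn [17] relate regret to a Dirichlet form in infinitely divisible location models, but these arguments depend on the special structure of the model.

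In the present paper we obtain $A$ without computing any of the terms that do not involve the prior. Along the path of priors $\pi^\lambda$, $0\le\lambda\le1$, the derivative of the log marginal density is the posterior mean of $\rho$. We therefore need the bias of a posterior mean to order $n^{-1}$, and it is enough to know this bias after averaging over $\theta$. Exchangeability turns the averaged bias into the expectation of a product of two factors, each of order $n^{-1/2}$, and a first-order approximation to each factor suffices.

The individual devices are familiar. Averaging against an auxiliary prior that is then shrunk to a point is the shrinkage argument of J. K. Ghosh; see [4]. The pair formed by the parameter and a posterior draw is one step of the reversible chain of Eaton [5], and we use it in the manner of Stein [15]. The interpolation is the path sampling identity [6], and the integration by parts is the one behind the van Trees inequality [8]. We also borrow the form of the one-step estimator ([18], Chapter 5) and the testing method of Schwartz [14]. Our contribution is to combine these into a proof of the theorem.

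Section 2 fixes the notation and assumptions, and Section 3 contains the proof. In Section 4 we deduce the predictive loss function and the minimax theorem of [16]. Section 5 contains some closing remarks.

**2. Prior predictive regret.** Let $X=(X_1,\ldots,X_n)$ consist of independent observations from a density $f(x|\theta)$ with respect to a $\sigma$-finite measure $\mu$, where $\theta$ lies in an open set $\Theta\subset\mathcal R^p$. Write $p(x|\theta)$ for the joint density and $l(\theta)=n^{-1}\log p(X|\theta)$. We put $D_r=\partial/\partial\theta^r$, $l_r=D_rl$, $l_{rs}=D_rD_sl$ and so on, and we sum over repeated indices. The model is assumed throughout to satisfy the following conditions.

C1. The density $f(x|\theta)$ is positive and twice continuously differentiable in $\theta$. The score $\psi_\theta=\nabla\log f(X_1|\theta)$ has mean zero under $P^\theta$, and $i(\theta)=E^\theta(\psi_\theta\psi_\theta^T)=-E^\theta\{\nabla^2l(\theta)\}$ is positive definite and continuously differentiable.

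C2. Each $\theta$ has a neighborhood over which the supremum of $\|\nabla^2\log f(X_1|t)\|$ is $P^\theta$-integrable and the relative entropy between $f(\cdot|t)$ and $f(\cdot|t')$ is bounded.

C3. For each ball $B\subset\Theta$, with center $\theta_0$ say, some event $S$ depending on finitely many observations satisfies $P^{\theta_0}(S)>\sup_{t\notin B}P^t(S)$.

These make precise the part of the regularity framework of [16] that we use. The comparison is given after the proof in Section 3.

For a possibly improper prior $\pi$, let $p^\pi(x)=\int p(x|\theta)\,d\pi(\theta)$. The *prior predictive regret* is

$$d_X(\theta,\pi)=E^\theta\log\{p(X|\theta)/p^\pi(X)\}.$$

Let $\Pi_\infty$ be the class of priors for which $p^\pi(X)<\infty$ a.s. and $d_X(\theta,\pi)<\infty$ for all $n$ and $\theta$. Let $C$ consist of those members of $\Pi_\infty$ having a positive, twice continuously differentiable density, also denoted by $\pi$. The hypothesis of Theorem 5.1 of [16] is that

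$$(2.1)\qquad d_X(\theta,\pi)=\frac p2\log\left(\frac n{2\pi e}\right)+\log\left\{\frac{|i(\theta)|^{1/2}}{\pi(\theta)}\right\}-\frac{D(\theta,\pi)}{2n}-r_n(\theta,\pi),$$

where $\pi$ in the first term is the numerical constant, $D(\theta,\pi)$ is continuous in $\theta$, and one of the following holds uniformly on compact sets:

R1. $r_n=o(n^{-1})$;

R2. $r_n=O(n^{-2})$;

R3. $r_n=n^{-2}E(\theta,\pi)+o(n^{-2})$, with $E(\theta,\pi)$ continuous in $\theta$.

Each of R2 and R3 implies R1.

**3. Derivation of the prior term.** We now state the main result, which is Theorem 5.1 of [16].

THEOREM 3.1. *For every $\pi\in C$ satisfying one of* R1–R3,

$$D(\theta,\pi)=A(\theta,\pi)+M(\theta),$$

*where $A(\theta,\pi)=i^{rs}\rho_r\rho_s+2D_s(i^{rs}\rho_r)$, $\rho=\log\pi$, and $M(\theta)$ does not depend on $\pi$.*

The proof uses three lemmas. The first two concern priors on a small ball, and the third shows that the rest of the parameter space can be ignored.

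Given a probability density $w$ on a closed ball $B\subset\Theta$, draw $\theta$ from $w$, then $X$ from $p(\cdot|\theta)$, and then $\tilde\theta$ from the posterior density $w(\cdot|X)$. Write $E^w$ for expectation and $\|\cdot\|_a$ for the $L^a$ norm under this scheme. The joint density is

$$w(\theta)p(x|\theta)w(\tilde\theta|x)=w(\theta)p(x|\theta)\,w(\tilde\theta)p(x|\tilde\theta)/p^w(x),$$

so $(\theta,\tilde\theta,X)$ and $(\tilde\theta,\theta,X)$ have the same distribution.

LEMMA 3.1. *For each $\theta_0$ there are a closed ball $B$ centered at $\theta_0$ and a constant $K$ such that $\|\tilde\theta-\theta\|_4\le Kn^{-1/2}$ for all $n$ and all $w$ on $B$.*

PROOF. Let $\phi$ be the score at $\theta_0$, set to zero where its norm exceeds a fixed level, and let $g(t)=E^t\phi(X_1)$. By C1, the functions $f(\cdot|t)^{1/2}$ and $f(\cdot|t)^{1/2}\psi_t$ are pointwise continuous in $t$ and have continuous $L^2(\mu)$ norms. They are therefore continuous in $L^2(\mu)$, and their product $\nabla f(\cdot|t)$ is continuous in $L^1(\mu)$. Hence $g$ is continuously differentiable, with derivative $E^t(\phi\psi_t^T)$.

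If the truncation level is high enough, this derivative at $\theta_0$ is close to $i(\theta_0)$ and so is nonsingular. Thus $|t-t'|\le K_1|g(t)-g(t')|$ on a small ball $B$. With $\bar\phi=n^{-1}\sum_j\phi(X_j)$, exchangeability gives

$$\|\tilde\theta-\theta\|_4\le K_1\{\|\bar\phi-g(\tilde\theta)\|_4+\|\bar\phi-g(\theta)\|_4\}=2K_1\|\bar\phi-g(\theta)\|_4.$$

Given $\theta$, the vector $\bar\phi-g(\theta)$ is an average of $n$ independent, centered, uniformly bounded vectors. Its fourth moment is therefore $O(n^{-2})$, uniformly in $\theta$. $\square$

The next lemma evaluates the averaged bias of the posterior mean of a function $v$.

LEMMA 3.2. *Let $B$ and $K$ be as in Lemma* 3.1. *Let $w>0$ and $v$ be continuously differentiable on $B$, and let $u$ be twice continuously differentiable with support in the interior of $B$. Put $\delta=v(\tilde\theta)-v(\theta)$. Then $n|E^w\{u(\theta)\delta\}|\le K^2\sup_B|\nabla u|\sup_B|\nabla v|$ and*

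$$(3.1)\qquad nE^w\{u(\theta)\delta\}\to-\int i^{rs}v_ru_s\,w\,d\theta.$$

PROOF. Interchanging $\theta$ and $\tilde\theta$ changes the sign of $\delta$. So, for any function $F$, possibly depending on $X$, with $F(\theta)$ integrable,

$$(3.2)\qquad E^w\{F(\theta)\delta\}=-\tfrac12E^w[\{F(\tilde\theta)-F(\theta)\}\delta].$$

The stated bound follows from Lemma 3.1 on taking $F=u$.

For the limit, we add to $u$ its one-step correction, which makes it nearly constant near $\theta$. Put $V^r=i^{rs}u_s$ and $F=u+V^rl_r$, so that

$$D_sF=V^r(i_{rs}+l_{rs})+(D_sV^r)l_r.$$

Fix $\theta$. The law of large numbers gives $l_r(\theta)\to0$ and $i_{rs}(\theta)+l_{rs}(\theta)\to0$ in $P^\theta$-probability. By C2 and dominated convergence,

$$E^\theta\sup_{|t-\theta|\le n^{-1/4}}|l_{rs}(t)-l_{rs}(\theta)|\to0.$$

It follows that $\nabla F(t)\to0$ in probability, uniformly over $|t-\theta|\le n^{-1/4}$. This holds for each $\theta$, and hence under the joint distribution. By Lemma 3.1 and the mean value theorem,

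$$\xi_n=n^{1/2}\{F(\tilde\theta)-F(\theta)\}\to0\quad\text{in probability}.$$

Also $\xi_n$ is bounded in $L^2$, by Lemma 3.1 and because

$$nE^w|\nabla l(\tilde\theta)|^2=nE^w|\nabla l(\theta)|^2=\int\operatorname{tr}(i)\,w\,d\theta.$$

Therefore $\|\xi_n\|_{4/3}\to0$. Since $\|n^{1/2}\delta\|_4$ is bounded, (3.2) and Hölder's inequality give $nE^w\{F(\theta)\delta\}\to0$. That is,

$$nE^w\{u(\theta)\delta\}=-nE^w\{V^r(\theta)l_r(\theta)\delta\}+o(1).$$

Finally, $nl_r(\theta)p(x|\theta)=D_rp(x|\theta)$, and $V$ vanishes near the boundary of $B$. Integrating by parts in $\theta$, with $x$ and $\tilde\theta$ fixed, gives

$$-nE^w(V^rl_r\delta)=E^w\{w^{-1}D_r(wV^r\delta)\}=-E^w(V^rv_r)+E^w\{\delta\,w^{-1}D_r(wV^r)\}.$$

The last term is $O(n^{-1/2})$ by Lemma 3.1, which proves (3.1). $\square$

LEMMA 3.3. *Let $\pi\in C$ satisfy* R1. *Let $B$ be a closed ball centered at $\theta_0$ on which the relative entropy in* C2 *is bounded, and put $q(x)=\int_Bp(x|t)\pi(t)\,dt$. There is a neighborhood $N\subset B$ of $\theta_0$ such that, for every bounded probability density $\tau$ supported in $N$,*

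$$0\le E^\tau\log\{p^\pi(X)/q(X)\}=o(n^{-1}).$$

PROOF. Take $S$ from C3 and regard it as a set of values of $Z=(X_1,\ldots,X_k)$. By R1, we may take $k$ so large that $d_Z(\theta,\pi)$ is bounded on $B$. Remove from $S$ the points where $p^\pi(z)/p(z|\theta_0)$ exceeds a large constant. This preserves the inequality in C3 and ensures that $\int P^t(S)\pi(t)\,dt<\infty$. Since $P^\theta(S)$ is continuous in $\theta$, there are $a,\eta>0$ and $N$ such that $P^\theta(S)\ge a+\eta$ on $N$ and $P^t(S)\le a-\eta$ outside $B$.

From $X_{k+1},\ldots,X_n$ form $b=\lfloor n/k\rfloor-1$ disjoint blocks of length $k$, and let $G$ be the event that more than $ab$ of them lie in $S$. Hoeffding's inequality [10] states that a binomial proportion based on $b$ trials deviates from its mean by at least $\eta$, in a given direction, with probability at most $e^{-2b\eta^2}$. Hence, for some $c>0$ and all large $n$,

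$$(3.3)\qquad P^\theta(G^c)\le e^{-2cn}\quad(\theta\in N),\qquad P^t(G)\le e^{-cn}P^t(S)\quad(t\notin B).$$

For the second bound, note that on $G$ some block lies in $S$, as do more than $ab-1$ of the others. Apply the inequality to these others and sum over the $b$ choices of block.

Rescaling $\pi$ does not change $p^\pi/q$, so we may suppose that $\pi\ge\tau$. Then $p^\tau\le q\le p^\pi$, and $\log y\le y-1$ gives

$$E^\tau\{1_G\log(p^\pi/q)\}\le\int_G(p^\pi-q)\,d\mu^n=\int_{\Theta\setminus B}P^t(G)\pi(t)\,dt=O(e^{-cn}).$$

To deal with $G^c$, put $R_n=p^\pi(X)/p^\tau(X)$ and $R_k=p^\pi(Z)/p^\tau(Z)$. Then

$$\log(p^\pi/q)\le\log R_n\le\log R_k+(R_n/R_k)^{1/2}.$$

Integrating out $X_{k+1},\ldots,X_n$ shows that $E^\tau(R_n/R_k)=1$. Moreover, $E^\theta\log R_k=d_Z(\theta,\tau)-d_Z(\theta,\pi)$ is bounded on $N$, because Jensen's inequality bounds $d_Z(\theta,\tau)$ by $k$ times the supremum of the relative entropy on $B$. Given $\theta$, the event $G$ is independent of $Z$. So (3.3) and the Cauchy–Schwarz inequality give

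$$E^\tau\{1_{G^c}\log(p^\pi/q)\}\le e^{-2cn}E^\tau\log R_k+e^{-cn}=O(e^{-cn}).\qquad\square$$

PROOF OF THEOREM 3.1. Fix $\theta_0$ and two priors satisfying the hypothesis, and let $\pi$ denote either of them. Choose $B$ small enough for all three lemmas. Let $\tau$ be a smooth probability density supported so close to $\theta_0$ that Lemma 3.3 applies to both priors. For $0\le\lambda\le1$, put

$$q_\lambda(x)=\int_Bp(x|t)\pi(t)^\lambda\,dt.$$

Then $q_1=q$, while $q_0$ does not involve $\pi$. We have the identity

$$(3.4)\qquad\log\frac{p(X|\theta)\pi(\theta)}{p^\pi(X)}=\log\frac{p(X|\theta)}{q_0(X)}-\left\{\log\frac{q_1(X)}{q_0(X)}-\rho(\theta)\right\}-\log\frac{p^\pi(X)}{q_1(X)}.$$

Take expectations under $E^\tau$. The first term on the right gives a quantity that is free of $\pi$, and finite by C2 and Jensen's inequality. The last term gives $o(n^{-1})$ by Lemma 3.3.

For the middle term, let $w_\lambda\propto\pi^\lambda$ be a probability density on $B$ and put $u_\lambda=\tau/w_\lambda$. The derivative of $\log q_\lambda(X)$ in $\lambda$ is the posterior mean of $\rho$ under $w_\lambda$. Therefore

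$$nE^\tau\left\{\log\frac{q_1(X)}{q_0(X)}-\rho(\theta)\right\}=\int_0^1nE^{w_\lambda}[u_\lambda(\theta)\{\rho(\tilde\theta)-\rho(\theta)\}]\,d\lambda.$$

By Lemma 3.2 the integrand is bounded uniformly in $n$ and $\lambda$. Since $w_\lambda D_su_\lambda=\tau_s-\lambda\rho_s\tau$, it converges to

$$-\int i^{rs}\rho_r(\tau_s-\lambda\rho_s\tau)\,d\theta=\int\{D_s(i^{rs}\rho_r)+\lambda i^{rs}\rho_r\rho_s\}\tau\,d\theta.$$

The integral of this limit over $\lambda$ is $\frac12\int A(\theta,\pi)\tau\,d\theta$. Thus (3.4) becomes

$$\int\{d_X(\theta,\pi)+\rho(\theta)\}\tau\,d\theta=E^\tau\log\frac{p(X|\theta)}{q_0(X)}-\frac1{2n}\int A(\theta,\pi)\tau\,d\theta+o(n^{-1}).$$

Comparison with (2.1) shows that $\int\{D(\theta,\pi)-A(\theta,\pi)\}\tau\,d\theta$ is the same for the two priors. Now let $\tau$ shrink to $\theta_0$. By continuity, $D(\theta_0,\pi)-A(\theta_0,\pi)$ is the same for the two priors, and this common value is $M(\theta_0)$. $\square$

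We now compare C1–C3 with the conditions in Section 5 of [16], which are given there in outline. They comprise at least four derivatives of the loglikelihood, moment conditions, and Laplace regularity in the sense of [11], or a lower-order version of it, holding uniformly on compact sets. Condition C1 is contained in that framework.

Laplace regularity requires the derivatives of $l$ to be eventually bounded on neighborhoods, almost surely. For independent, identically distributed summands, this forces the integrability in C2, by the converse to the strong law. The uniform bound on the first derivative also bounds the relative entropy.

The nonlocal requirement in Laplace regularity is that $\limsup_n\sup_{t\notin B}\{l(t)-l(\theta_0)\}<0$ almost surely under $P^{\theta_0}$. This implies C3, since for large $k$ the event

$$S=\Big\{\sup_{t\notin B}p(Z|t)\le\tfrac12p(Z|\theta_0)\Big\}$$

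satisfies $P^{\theta_0}(S)>\frac12\ge P^t(S)$ for all $t\notin B$. Condition C3 is used only in Lemma 3.3, so any other assumption making the nonlocal contribution $o(n^{-1})$ would serve equally well.

The proof also uses positivity, smoothness and R1 for $\pi$ only near $\theta_0$, and finiteness of $p^\pi(X)$ only for large $n$. It therefore covers priors that vanish on part of $\Theta$, at the points where they are positive, and improper priors that need several observations to yield a proper posterior.

**4. Predictive loss and minimax priors.** For completeness we deduce the remaining theorems of [16]. The arguments in this section are essentially those given there.

Let $Y=(X_{n+1},\ldots,X_{n+m})$, where $m=m_n\ge1$, and put $c_n=2n(n+m)/m$. Assume that Jeffreys' prior $\pi^J=|i|^{1/2}$ belongs to $C$, and write $p^J$ for $p^{\pi^J}$. The *predictive loss* of $\pi$ is

$$L_{Y|X}(\theta,\pi)=E^\theta\log\{p^J(Y|X)/p^\pi(Y|X)\}.$$

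The next result is Theorem 4.1 of [16] combined with their formula (5.12).

COROLLARY 4.1. *Let $\pi\in C$. Suppose that $\pi$ and $\pi^J$ satisfy* (a) R1, *with $\liminf m_n/n>0$, or* (b) R2, *with $m_n\to\infty$, or* (c) R3. *Then, uniformly on compact sets,*

$$c_nL_{Y|X}(\theta,\pi)\to L(\theta,\pi)=A(\theta,\pi)-A(\theta,\pi^J).$$

PROOF. Put $\bar r_n=r_n(\theta,\pi)-r_n(\theta,\pi^J)$. Since $p^\pi(y|x)=p^\pi(x,y)/p^\pi(x)$, equation (2.1) and Theorem 3.1 give

$$c_nL_{Y|X}(\theta,\pi)=L(\theta,\pi)+c_n(\bar r_n-\bar r_{n+m}).$$

The last term tends to zero in each case. In (a), $c_n=O(n)$. In (b), $c_n=o(n^2)$. In (c), $c_n\le4n^2$ and $c_n\{n^{-2}-(n+m)^{-2}\}\le4/n$. $\square$

Now consider proper priors $\tau\in\Pi_\infty$ for which $\int d_X(\theta,\pi^J)\,d\tau(\theta)$ is finite for all $n$. For $\pi\in\Pi_\infty$, define

$$L(\tau,\pi)=\limsup_{n\to\infty}c_n\int L_{Y|X}(\theta,\pi)\,d\tau(\theta),\qquad\zeta(\tau)=-L(\tau,\tau),$$

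and let $\Phi$ be the class of such $\tau$ with $\zeta(\tau)<\infty$. Nonnegativity of conditional relative entropy gives $L(\tau,\tau)\le L(\tau,\pi)$. The following is Theorem 6.1 of [16].

THEOREM 4.1. *Let $\pi_0$ satisfy the conditions of Corollary* 4.1, *with $L(\theta,\pi_0)$ equal to a constant $c$ and $\limsup_nc_n\sup_\theta L_{Y|X}(\theta,\pi_0)<\infty$. Suppose that there are $\tau_k\in\Phi$ with $L(\tau_k,\pi_0)=c$ and $L(\tau_k,\pi_0)+\zeta(\tau_k)\to0$. Then $\pi_0$ minimizes $\sup_{\tau\in\Phi}L(\tau,\pi)$ over $\pi\in\Pi_\infty$, and its predictive information $\zeta(\pi_0)=\lim_k\zeta(\tau_k)$ equals $\inf_{\tau\in\Phi}\zeta(\tau)$.*

PROOF. The upper bound on the loss allows us to apply Fatou's lemma, which gives $L(\tau,\pi_0)\le c$ for every $\tau\in\Phi$. Hence

$$c=\lim_k\{-\zeta(\tau_k)\}\le\sup_{\tau\in\Phi}L(\tau,\tau)\le\inf_{\pi\in\Pi_\infty}\sup_{\tau\in\Phi}L(\tau,\pi)\le\sup_{\tau\in\Phi}L(\tau,\pi_0)\le c,$$

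and equality holds throughout. $\square$

**5. Discussion.** The proof accounts for the form of $A$. By Lemma 3.2, the posterior mean of $v$ under a prior $w$ has, in the averaged sense, the bias $n^{-1}w^{-1}D_s(w\,i^{rs}v_r)$. The function $A/2$ is the average of the coefficient of $n^{-1}$, with $v=\log\pi$, along the path from the flat prior to $\pi$. The skewness and curvature of the model are confined to the first term on the right of (3.4), which is never expanded.

As in Theorem 5.1 of [16], the existence of the expansion (2.1) is a hypothesis and $M$ is left unspecified. The longer calculations in [1] and [16] also yield the prior-free term explicitly, which our argument does not. That term cancels from every comparison of priors.
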